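# Privacy-Optimal Partial Sharing for Distributed Learning with Linear Broadcast Protocols

Claude

*Autonomous unpublished manuscript*

***Abstract*—Partial-sharing private distributed learning (PPDL) protects local estimates by broadcasting a few noisy entries per consensus iteration. Its privacy has been evaluated for two particular algorithms and one curious agent. This paper determines how much privacy a given amount of communication can provide. We assume local broadcasts, no shared secrets, independent standard Gaussian inputs of length $L$, and passive adversaries that corrupt or overhear arbitrary agents. Consider linear sum-preserving protocols in which each agent broadcasts $r\ge L$ numbers locally, besides any that it makes public. We give an exact graph formula for the supremum of the adversary's total mean squared error over these protocols. PPDL with a small public dither of its combination weights approaches this value against all adversaries at once. With high probability, polynomial noise power yields any fixed fraction of it below one. Convergent PPDL with fixed weights can fall short by a factor of $K-2$ on $K$ agents. If all $R\ge3L$ numbers sent by an agent are counted, the new algorithm computes the exact average and approaches at least a fraction $1-2L/R$ of the optimum. A quantized version minimizes mutual-information leakage among all protocols of comparable accuracy and bit budget, linear or not, up to a term independent of the precision. For temporally independent regressors, the learning recursion is mean-square stable over an explicit step-size range.**

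***Index Terms*—Average consensus, colluding agents, distributed learning, local broadcast, partial sharing, privacy limits.**

## I. Introduction

Agents in an adaptive network improve their estimates by exchanging them with neighbors. Each exchange costs energy and exposes local data. Partial sharing [2] lowers the first cost by transmitting only some entries of each estimate. Gogineni, Moradi, Venkategowda, and Werner [1] combined it with noise injection and state decomposition to obtain two PPDL algorithms. They analyzed convergence and expressed the mean squared error (MSE) of one honest-but-curious (HBC) agent through an estimator covariance [1, Thms. 5 and 6]. These expressions do not say how far the algorithms are from the best possible. They also leave out coalitions, and the informed eavesdropper is left open in [1, Remark 3].

The noise mechanism in [1] is due to Mo and Murray [3]. They identified the subspace of initial values that it discloses, and showed that other additive noise designs achieving exact consensus with the same weights disclose that subspace too. Stronger protection is known when agents have secret weights [4], [5] or can send different secrets to different neighbors [6]–[8]. Neither resource is available in the worst-case model of [1], where the weights are known and all neighbors hear the same message.

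Information-theoretic work has studied related models. Franklin and Yung [9] characterized when private communication is possible over partial broadcast channels. Zhao and Sun [10] found the optimal rates of secure summation with symmetric groupwise keys, and a feasibility condition for arbitrary key groups. Recent papers allow controlled leakage to a fusion center [11] or treat neighborhood sums on regular graphs [12]. The summation schemes in [10]–[12] use correlated keys distributed beforehand.

This paper replaces the algorithm-specific expressions of [1] by matching bounds. Theorem 2 limits the privacy of every linear protocol with a given budget. Theorem 3, the main result, shows that PPDL approaches this limit once its weights are slightly perturbed from one iteration to the next. The perturbation is public, adds no message, and does not depend on the adversary. The barrier of [3] is therefore a consequence of fixed weights. Theorem 4 treats nonlinear protocols with finite precision. These results assume independent Gaussian inputs. Theorem 5 covers the whole learning trajectory for arbitrary data.

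Several ideas come from earlier work. Partition bounds are classical in secret key agreement [13], and for $L=r=1$ our formula is the rank function of a hypergraphic matroid [14]. Hiding data in a noise subspace appears in [8], random secret weights in [5], and random coding coefficients in [10]. Here the coefficients must also form a contracting consensus iteration and remain quantitatively nondegenerate over the reals.

Section II sets up the model, and Section III presents the algorithm. Sections IV and V analyze learning and privacy. Section VI gives examples, and Section VII concludes.

*Mathematical notation:* Bold letters denote vectors and matrices, $\otimes$ is the Kronecker product, and $\dagger$ is the pseudoinverse. The norm $\|\cdot\|$ is Euclidean or spectral, and $\mathbf c_k$ is the $k$th canonical vector of $\mathbb R^K$. Omitting an agent index means stacking over agents. We write $\operatorname{mmse}(\mathbf a|V)=\mathbb E\|\mathbf a-\mathbb E[\mathbf a|V]\|^2$. Entropy $H$ and mutual information $I$ are in bits.

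## II. Background and Problem Formulation

### A. Partial-Sharing Consensus

Let $(\mathcal N,\mathcal E)$ be a connected undirected graph on $K\ge2$ agents, and let $\mathcal N_k$ consist of $k$ and its neighbors. The combination matrix $\mathbf A=[a_{lk}]$ is symmetric, doubly stochastic, and supported on the graph, with $\beta=\|\mathbf A-\mathbf 1\mathbf 1^{\mathrm T}/K\|<1$.

At time $n$, agent $k$ observes $y_{k,n}=\mathbf x_{k,n}^{\mathrm T}\mathbf w^\star+v_{k,n}$, where $\mathbf w^\star\in\mathbb R^L$. It performs the least-mean-square (LMS) step

$$\mathbf h_k=\mathbf w_{k,n}+\mathbf g_{k,n},\qquad \mathbf g_{k,n}=\mu\,\mathbf x_{k,n}(y_{k,n}-\mathbf x_{k,n}^{\mathrm T}\mathbf w_{k,n}).\tag{1}$$

The private vectors $\mathbf h_k$ enter an average consensus filter, whose outputs are the estimates $\mathbf w_{k,n+1}$.

For $L'\le L$, let $\mathbf S_m\in\mathbb R^{L\times L'}$ consist of columns $mL'+1,\dots,mL'+L'$ of $\mathbf I_L$, with indices taken modulo $L$. Starting from $\mathbf z_{k,0}=\mathbf h_k$, consider the filter

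$$\begin{aligned}\mathbf b_{k,m}&=\mathbf S_m^{\mathrm T}\mathbf z_{k,m}+\sigma_m\boldsymbol\nu_{k,m},\\ \mathbf z_{k,m+1}&=\mathbf z_{k,m}+\sum_{l\in\mathcal N_k\setminus\{k\}}\mathbf W_{kl,m}(\mathbf b_{l,m}-\mathbf b_{k,m}),\end{aligned}\tag{2}$$

for $m=0,\dots,M-1$. Agent $k$ broadcasts $\mathbf b_{k,m}$. The vectors $\boldsymbol\nu_{k,m}$ are independent standard Gaussians, and $\mathbf W_{kl,m}=\mathbf W_{lk,m}\in\mathbb R^{L\times L'}$. At the network level,

$$\mathbf z_{m+1}=\mathbf z_m-\mathbf G_m\mathbf b_m,\qquad \mathbf G_m=\sum_{\{k,l\}\in\mathcal E}(\mathbf c_k-\mathbf c_l)(\mathbf c_k-\mathbf c_l)^{\mathrm T}\otimes\mathbf W_{kl,m}.\tag{3}$$

Hence the sum of the states never changes.

The noise-injection PPDL of [1] corresponds to $\mathbf W_{kl,m}=a_{lk}\mathbf S_m$ and $\sigma_m=\sigma\phi^m$, with $0<\phi<1$. Its state after $m\ge1$ iterations is $\mathbf z_{k,m}+\sigma\phi^{m-1}\boldsymbol\nu'_{k,m-1}$, where $\boldsymbol\nu'_{k,m}$ is standard Gaussian in $\mathbb R^L$ and $\boldsymbol\nu_{k,m}=\mathbf S_m^{\mathrm T}\boldsymbol\nu'_{k,m}$.

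### B. Protocols, Adversaries, and Privacy Metric

A *protocol* follows a finite, fixed schedule. In each slot, one agent sends a function of its input, its private randomness, and the messages it has heard. Private randomness is independent across agents and independent of the inputs. A message is either *local*, and heard by the sender's neighbors, or *published*, and heard by everyone. Final outputs are always treated as published.

The *budget* is the largest number of real scalars that an agent sends in local messages. Published messages are free, which only strengthens our upper bounds on privacy. Corollary 1 also treats the case in which every transmission is charged. A protocol is *linear* if its randomness is Gaussian and its messages and outputs are linear functions with fixed coefficients. It is *sum-preserving* if its outputs add up to $\sum_k\mathbf h_k$.

An *adversary* is a pair $(\mathcal C,\mathcal F)$. It controls the HBC coalition $\mathcal C$ and overhears every agent outside the set $\mathcal F\subsetneq\mathcal N$ of *far* agents. With $\mathcal H=\mathcal N\setminus\mathcal C$, we require $\mathcal N_f\subseteq\mathcal H$ for all $f\in\mathcal F$. The adversary knows the protocol. Its view $V$ consists of the inputs and randomness of $\mathcal C$, all messages sent from outside $\mathcal F$, and everything published. The HBC agent of [1] has $\mathcal C=\{k\}$ and $\mathcal F=\mathcal N\setminus\mathcal N_k$.

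In the privacy analysis, except in Theorem 5, the inputs are independent standard Gaussian vectors. Define

$$E_l=\operatorname{mmse}(\mathbf h_l|V),\qquad E=\sum_{l\in\mathcal H}E_l,\qquad D=\operatorname{mmse}\Big(\sum_k\mathbf h_k\Big|V\Big).\tag{4}$$

Thus $E_l$ is the metric of [1, Eq. (66)], evaluated for the best estimator under this prior. Our lower bounds on $E_l$ also hold for the maximum likelihood estimator used in [1]. Our upper bounds concern the best estimator. Every sum-preserving protocol has $D=0$.

## III. Dithered Partial-Sharing Private Distributed Learning

With fixed weights, all broadcasts of a far agent move the network state within the same $L$-dimensional subspace. Varying the weights allows each broadcast to hide new directions.

Choose $M_0$ and $\epsilon$ such that

$$r=M_0L'\ge L,\qquad 0<\epsilon\le\frac{1-\beta}{4KLM_0}.\tag{5}$$

For each edge and each $m<M_0$, set

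$$\mathbf W_{kl,m}=a_{lk}\mathbf S_m+\epsilon\,\mathbf Z_{kl,m},\tag{6}$$

where the matrices $\mathbf Z_{kl,m}=\mathbf Z_{lk,m}$ have independent entries, uniform on $[-1,1]$. This *dither* is drawn once, made public, and reused at every time $n$. All learning and privacy quantities are evaluated for a fixed draw.

---

**Algorithm 1** Dithered PPDL at time $n$

1. Compute $\mathbf h_k$ from (1).
2. Run (2) for $m=0,\dots,M_0-1$ with the weights (6) and $\sigma_m=\sigma>0$.
3. Obtain $\mathbf w_{k,n+1}$ by one of two endings.
   - *Iterative ending:* Run (2) for $m=M_0,\dots,M-1$ with weights $a_{lk}\mathbf S_m$ and no noise. Output $\mathbf z_{k,M}$.
   - *Tree ending:* Add the vectors $\mathbf z_{k,M_0}$ along a spanning tree, and pass their average back down the tree.

---

*Communication cost:* With the iterative ending, each agent sends $ML'$ numbers, as in [1]. With the tree ending, it sends at most $r+2L$. We treat all messages of the ending as published, so the budget is $r$. A dithered iteration needs $LL'$ multiplications per neighbor instead of $L'$.

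## IV. Learning Performance Analysis

This section checks that dithering preserves convergence. The argument is the standard energy estimate for adaptive networks [15]. We take deterministic initial estimates and make two assumptions.

**A1:** The network's regressors are i.i.d. over time, have finite fourth moments, and satisfy $\mathbf R_k=\mathbb E[\mathbf x_{k,n}\mathbf x_{k,n}^{\mathrm T}]\succ0$.

**A2:** The observation noises are i.i.d. over time, with zero mean and finite variance. Regressors, observation noises, and injected noises are mutually independent, and injected noise is drawn afresh at each time.

Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues over all $\mathbf R_k$. Let $\kappa$ satisfy $\mathbb E[\|\mathbf x_{k,n}\|^2\mathbf x_{k,n}\mathbf x_{k,n}^{\mathrm T}]\preceq\kappa\mathbf R_k$ for all $k$. Put $\beta_{\mathrm e}=\beta^{\lfloor(M-M_0)L'/L\rfloor}$ for the iterative ending, with $0^0=1$, and $\beta_{\mathrm e}=0$ for the tree ending. Write $\tilde{\mathbf w}_n=\mathbf 1\otimes\mathbf w^\star-\mathbf w_n$.

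**Theorem 1:** Assume A1, A2, and (5). For every dither, Algorithm 1 converges in the mean if $0<\mu<2/\lambda_{\max}$, and is mean-square stable if $0<\mu<2/\kappa$. In the latter case, the injected noise increases $\mathbb E\|\tilde{\mathbf w}_n\|^2$ by at most

$$\frac{9Kr\sigma^2\beta_{\mathrm e}^2}{\alpha},\qquad \alpha=\mu(2-\mu\kappa)\lambda_{\min}.\tag{7}$$

With the tree ending, every agent obtains the exact average for every $\sigma$.

*Proof:* The graph Laplacian has norm at most $K$, and $\|\mathbf Z_{kl,m}\|\le L$. Factoring (3) through the incidence matrix gives

$$\|\mathbf G_m-(\mathbf I-\mathbf A)\otimes\mathbf S_m\|\le\epsilon KL,\qquad\|\mathbf G_m\|\le 9/4.\tag{8}$$

Let $\mathbf J=(\mathbf 1\mathbf 1^{\mathrm T}/K)\otimes\mathbf I_L$ and $\mathbf B_m=\mathbf I-\mathbf G_m(\mathbf I_K\otimes\mathbf S_m^{\mathrm T})$. Then $\mathbf B_m\mathbf J=\mathbf J\mathbf B_m=\mathbf J$ and $\mathbf J\mathbf G_m=\mathbf 0$.

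Without dither, $\mathbf B_m$ applies $\mathbf A$ to the selected coordinates and leaves the others unchanged. Each coordinate is selected at least once in step 2. Therefore

$$\|\mathbf B_{M_0-1}\cdots\mathbf B_0-\mathbf J\|\le\beta+(1+\epsilon KL)^{M_0}-1\le\frac{1+\beta}{2}.$$

The ending is a linear map $\mathbf B_{\mathrm e}$ with $\mathbf B_{\mathrm e}\mathbf J=\mathbf J\mathbf B_{\mathrm e}=\mathbf J$ and $\|\mathbf B_{\mathrm e}-\mathbf J\|\le\beta_{\mathrm e}$. The filter output is thus $\mathbf B\mathbf h+\boldsymbol\zeta$, where $\|\mathbf B\|=1$ and

$$\boldsymbol\zeta=-\sigma(\mathbf B_{\mathrm e}-\mathbf J)\sum_{m<M_0}\mathbf B_{M_0-1}\cdots\mathbf B_{m+1}\mathbf G_m\boldsymbol\nu_m.$$

Each product of the $\mathbf B_j$ has norm at most $e^{1/4}$. Since $\frac94e^{1/4}<3$, we obtain $\mathbb E\|\boldsymbol\zeta\|^2\le9Kr\sigma^2\beta_{\mathrm e}^2$.

With $\mathbf X_n=\operatorname{blockdiag}\{\mathbf x_{k,n}\}$, the error obeys

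$$\tilde{\mathbf w}_{n+1}=\mathbf B(\mathbf I-\mu\mathbf X_n\mathbf X_n^{\mathrm T})\tilde{\mathbf w}_n-\mu\mathbf B\mathbf X_n\mathbf v_n-\boldsymbol\zeta_n.$$

Taking expectations proves mean convergence. For $0<\mu<2/\kappa$, we have $\mathbb E[(\mathbf I-\mu\mathbf X_n\mathbf X_n^{\mathrm T})^2]\preceq(1-\alpha)\mathbf I$. The three terms on the right are uncorrelated, so

$$\mathbb E\|\tilde{\mathbf w}_{n+1}\|^2\le(1-\alpha)\mathbb E\|\tilde{\mathbf w}_n\|^2+\mu^2\mathbb E\|\mathbf X_n\mathbf v_n\|^2+\mathbb E\|\boldsymbol\zeta_n\|^2.$$

This proves stability. The part of $\tilde{\mathbf w}_n$ driven by the injected noise has zero mean given the data, so it is uncorrelated with the rest. Applying the same estimate to this part gives (7). For the tree ending, $\mathbf B=\mathbf J$ and $\boldsymbol\zeta=\mathbf 0$. ■

*Remark 1:* The analysis in [1] treats the selection matrices as independent and neglects higher powers of $\mu$. Its mean-square range $\mu<1/\lambda_{\max}$ relies on the latter approximation. Theorem 1 uses neither device.

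## V. Privacy Analysis

Fix an adversary and a target set $\mathcal T\subseteq\mathcal H$. A *packing* $\mathcal P$ of $\mathcal T$ is a possibly empty family of disjoint nonempty subsets of $\mathcal T$. A far agent $f$ is *cut* if $\mathcal N_f$ meets a member of $\mathcal P$ without being contained in it. Let $e(\mathcal P)$ count the cut agents, and define

$$\Lambda_r(\mathcal T)=\max_{\mathcal P}\big\{L|\mathcal P|-r\,e(\mathcal P)\big\},\qquad \rho_r=L|\mathcal H|-\Lambda_r(\mathcal H).\tag{9}$$

We will show that $\rho_r$ is the optimal total privacy at budget $r\ge L$.

The *clusters* are the connected components of the graph on $\mathcal H$ formed by the edges with a far endpoint. Let $n_l$ be the size of the cluster containing $l$.

### A. Limits on All Protocols

For $\mathcal P=\{Q_1,\dots,Q_p\}$, put $Q_0=\mathcal N\setminus\bigcup_{i\ge1}Q_i$ and $\mathbf s_i=\sum_{k\in Q_i}\mathbf h_k$. Let $U$ collect the local messages of the cut agents. The next lemma uses the familiar fact that public discussion preserves independence [16].

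**Lemma 1:** Every protocol satisfies $\sum_{i=1}^p\operatorname{mmse}(\mathbf s_i|V,U)\le D$.

*Proof:* Let $\xi_i$ collect the inputs and randomness of $Q_i$. The variables $\xi_0,\dots,\xi_p$ are independent. List the messages in $(V,U)$ in time order, followed by the outputs and then by the inputs and randomness of $\mathcal C\subseteq Q_0$.

Every unlisted message is a local message of an uncut far agent, so it is heard only within the sender's class $Q_i$. By induction over slots, every message or output of an agent in $Q_i$ is a function of $\xi_i$ and earlier listed items. Conditioning on a function of one of several independent variables preserves their independence. A second induction, over the list, shows that the $\xi_i$ are independent given $(V,U)$. Hence

$$\sum_{i=0}^p\operatorname{mmse}(\mathbf s_i|V,U)=\operatorname{mmse}\Big(\sum_k\mathbf h_k\Big|V,U\Big)\le D.\qquad\blacksquare$$

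**Theorem 2:** For independent standard Gaussian inputs, the following bounds hold for every adversary.

(i) A linear protocol with budget $r$ satisfies $E\le\rho_r+D$.

(ii) Suppose each agent's local messages are discrete, with joint entropy at most $B$, and $D\le D_0$ for some $D_0>0$. Then, for every target $\mathcal T$ and without any linearity assumption,

$$I(\mathbf h_{\mathcal T};V)\ge\max_{\mathcal P}\Big\{\frac{L|\mathcal P|}{2}\log_2\frac1{D_0}-B\,e(\mathcal P)\Big\},$$

where $\mathcal P$ ranges over the packings of $\mathcal T$.

(iii) Every sum-preserving protocol, whatever its budget, satisfies $E_l\le L(1-1/n_l)$ for $l\in\mathcal H$.

*Proof:* For (i), fix a packing of $\mathcal H$. Let $\mathcal Y$ be the $Lp$-dimensional space of vectors whose blocks are constant on each member and zero elsewhere. By Lemma 1, the trace of $\operatorname{Cov}(\mathbf h_{\mathcal H}|V,U)$ over $\mathcal Y$ is

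$$\sum_{i=1}^p\frac{\operatorname{mmse}(\mathbf s_i|V,U)}{|Q_i|}\le D.$$

All variables are jointly Gaussian, and $U$ has at most $re(\mathcal P)$ components. Thus $\operatorname{Cov}(\mathbf h_{\mathcal H}|V)-\operatorname{Cov}(\mathbf h_{\mathcal H}|V,U)$ has rank at most $re(\mathcal P)$. Its kernel meets $\mathcal Y$ in dimension at least $Lp-re(\mathcal P)$. The trace of $\operatorname{Cov}(\mathbf h_{\mathcal H}|V)$ over this intersection is at most $D$. On the orthogonal complement, use $\operatorname{Cov}(\mathbf h_{\mathcal H}|V)\preceq\mathbf I$. This gives $E\le L|\mathcal H|-Lp+re(\mathcal P)+D$, and minimizing over $\mathcal P$ proves (i).

For (ii), take $p\ge1$. The vector $\mathbf y=\operatorname{col}\{\mathbf s_i/\sqrt{|Q_i|}\}_{i=1}^p$ is standard Gaussian and is a function of $\mathbf h_{\mathcal T}$. By Lemma 1, it can be estimated from $(V,U)$ with MSE at most $D_0$. The Gaussian rate-distortion bound [17] gives

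$$I(\mathbf y;V,U)\ge\frac{Lp}{2}\log_2\frac{Lp}{D_0}\ge\frac{Lp}{2}\log_2\frac1{D_0}.$$

Removing $U$ lowers this information by at most $H(U)\le Be(\mathcal P)$.

For (iii), take the clusters as the packing. No agent is cut and $D=0$, so $V$ determines each cluster sum. Estimating $\mathbf h_l$ by its cluster mean has MSE $L(1-1/n_l)$. ■

### B. PPDL with Fixed Weights

The following bound adapts the obstruction of [3] to our metric. A weighted Laplacian here has nonzero off-diagonal entries only on edges of the network.

**Proposition 1:** Suppose the broadcasts of a protocol satisfy $\mathbf h=\mathbf z+\sum_m(\mathbf L\otimes\mathbf S_m)\mathbf b_m$ for a random vector $\mathbf z$ and one fixed weighted Laplacian $\mathbf L$. Then

$$E\le L|\mathcal F|+\operatorname{mmse}(\mathbf z|V).\tag{10}$$

*Proof:* The terms containing far broadcasts lie in $\operatorname{span}\{\mathbf L\mathbf c_f:f\in\mathcal F\}\otimes\mathbb R^L$, which has dimension at most $L|\mathcal F|$. Estimate the projection of $\mathbf h$ on this space by zero. The orthogonal component is a known vector plus a projection of $\mathbf z$, which we estimate using $\mathbb E[\mathbf z|V]$. The two errors are bounded by the two terms in (10). ■

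Both algorithms of [1] have this form. For noise injection, $\mathbf L=\mathbf I-\mathbf A$ and $\mathbf z=\mathbf z_M$. The last term in (10) is then at most $KL\sigma^2\phi^{2(M-1)}$, which is the mean-square error in the sum of the outputs.

For state decomposition, add the two updates in [1, Eq. (17)]. The coupling terms cancel and the perturbations telescope. The hypothesis holds with $\mathbf z$ equal to the mean of the two final substates, corrected by noise of order $\phi^{M-1}$.

Consequently, whenever either filter converges to the average in mean square,

$$\limsup_{M\to\infty}E\le L|\mathcal F|,\tag{11}$$

regardless of the noise variance and the sharing fraction.

### C. Dithered PPDL

Write $\mathbf z=\mathbf z_{M_0}$. Running (2) backwards gives

$$\mathbf z_m=\mathbf z+\sum_{j=m}^{M_0-1}\mathbf G_j\mathbf b_j,\qquad \mathbf h=\mathbf z_0,\qquad\sigma\boldsymbol\nu_m=\mathbf b_m-(\mathbf I_K\otimes\mathbf S_m^{\mathrm T})\mathbf z_m.\tag{12}$$

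Thus $(\mathbf h,\boldsymbol\nu)$ and $(\mathbf z,\mathbf b_0,\dots,\mathbf b_{M_0-1})$ are related by a linear bijection. Split the latter vector into the far broadcasts $\mathbf u$ and the remaining coordinates $V^+$. Then

$$\mathbf h=\mathbf h^\circ+\mathbf G\mathbf u,\qquad \sigma\boldsymbol\nu=\boldsymbol\nu^\circ+\boldsymbol\Phi\mathbf u,\tag{13}$$

where $\mathbf h^\circ$ and $\boldsymbol\nu^\circ$ are linear in $V^+$. The matrix $\mathbf G$ consists of the far agents' columns of $[\mathbf G_0,\dots,\mathbf G_{M_0-1}]$. Neither $\mathbf G$ nor $\boldsymbol\Phi$ depends on $\sigma$. By (8) and (12),

$$\|\mathbf G\|\le\tfrac94\sqrt{M_0}\le4M_0,\qquad\|\boldsymbol\Phi\|\le1+\tfrac94M_0\le4M_0.\tag{14}$$

No member of $\mathcal C$ is far or has a far neighbor, so its rows in $\mathbf G$ and $\boldsymbol\Phi$ vanish. The ending depends only on $\mathbf z$. Hence $V$ is a function of $V^+$.

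**Lemma 2:** Let $r\ge L$, and let $\mathbf G_{\mathcal T}$ consist of the rows of $\mathbf G$ belonging to $\mathcal T$. For all values of the weights,

$$\operatorname{rank}\mathbf G_{\mathcal T}\le L|\mathcal T|-\Lambda_r(\mathcal T).$$

Moreover, some minor of exactly this order is a nonzero integer polynomial in the entries of the weights. In particular, equality holds for almost every dither.

*Proof:* Put $\mathbf W_{kl}=[\mathbf W_{kl,0},\dots,\mathbf W_{kl,M_0-1}]$, an $L\times r$ matrix. The left kernel of $\mathbf G_{\mathcal T}$ consists of the vectors $\mathbf p$, extended by zero outside $\mathcal T$, that satisfy

$$\sum_{l\in\mathcal N_f\setminus\{f\}}\mathbf W_{fl}^{\mathrm T}(\mathbf p_f-\mathbf p_l)=\mathbf 0,\qquad f\in\mathcal F.\tag{15}$$

Vectors that are constant on each member of a packing and zero elsewhere satisfy (15) at every uncut agent. The cut agents impose $re(\mathcal P)$ scalar equations. The kernel therefore has dimension at least $\Lambda_r(\mathcal T)$, which proves the rank bound.

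For the second claim, consider (15) over a prime field $\mathbb F_q$, with an independent uniform matrix $\mathbf W_{kl}$ on each edge. Fix $\mathbf p$, and let $\mathcal P$ consist of the level sets of its nonzero block values. Call an edge *active* if it has a far endpoint and joins different classes among $Q_0,\dots,Q_p$. The far endpoints of active edges are exactly the cut agents.

On active edges, the vectors $\mathbf W_{kl}^{\mathrm T}(\mathbf p_k-\mathbf p_l)$ are independent and uniform in $\mathbb F_q^r$. Hence (15) holds with probability $q^{-r\,a(\mathcal P)}$, where $a(\mathcal P)$ is the rank of the signed incidence matrix of the active edges, restricted to rows in $\mathcal F$. A connected component of the active edges contributes its number of far vertices to this rank. The exception is a component lying entirely in $\mathcal F$, which contributes one less.

At most $q^{L|\mathcal P|}$ vectors give the same packing. The expected size of the kernel is thus at most

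$$\sum_{\mathcal P}q^{L|\mathcal P|-r\,a(\mathcal P)}.\tag{16}$$

Among packings with the largest exponent, choose one with the fewest members. Suppose it has an active component inside $\mathcal F$, with $v$ vertices lying in $j$ classes. Then $2\le j\le v$. Merge these classes, taking the union as the new $Q_0$ if $Q_0$ is among them. The number of members falls by $j-1$. No edge becomes active, and every edge of that component becomes inactive, so $a(\mathcal P)$ falls by at least $v-1$. Since $r\ge L$, the exponent does not decrease. This contradicts the choice of the packing.

The chosen packing therefore has $a(\mathcal P)=e(\mathcal P)$, and every exponent in (16) is at most $\Lambda_r(\mathcal T)$. Take $q$ larger than the number of packings. Then (16) is less than $q^{\Lambda_r(\mathcal T)+1}$, so some weights give a kernel of dimension at most $\Lambda_r(\mathcal T)$. A minor of the stated order is nonzero modulo $q$ at these weights, and hence is a nonzero integer polynomial. Its real zero set has measure zero. ■

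**Theorem 3 (Main result):** Assume (5) and independent standard Gaussian inputs, and use either ending.

(i) For every dither and every adversary,

$$\operatorname{Cov}(\mathbf h|V)\succeq\mathbf G\big(\mathbf G^{\mathrm T}\mathbf G+\sigma^{-2}\boldsymbol\Phi^{\mathrm T}\boldsymbol\Phi\big)^{-1}\mathbf G^{\mathrm T}.\tag{17}$$

Equality holds for the iterative ending with $M=M_0$. The right side is zero if $\mathcal F$ is empty.

(ii) Let $0<\delta<1$. With probability at least $1-\delta$ over the dither, simultaneously for all adversaries and all $\sigma>0$,

$$\Big(1-\frac{\Gamma}{\ln(1+\sigma^2)}\Big)\rho_r\le E\le\rho_r,\qquad \Gamma=1+2\ln\frac{64M_0K^2}{\epsilon\delta^2}.\tag{18}$$

*Proof:* By (13), the density of $\mathbf u$ given $V^+$ is proportional to

$$\exp\Big(-\frac12\|\mathbf h^\circ+\mathbf G\mathbf u\|^2-\frac1{2\sigma^2}\|\boldsymbol\nu^\circ+\boldsymbol\Phi\mathbf u\|^2\Big).$$

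The quadratic part is positive definite because (12) is a bijection. The right side of (17) is therefore $\operatorname{Cov}(\mathbf h|V^+)$. Since $V$ is a function of $V^+$, (17) follows. If $M=M_0$, then $\mathbf z$ is published and the two views are equivalent.

The upper bound in (18) is Theorem 2(i). If $\mathcal F$ is empty, then $\rho_r=0$. Assume otherwise and write $\rho=\rho_r$. The lower bound takes three steps.

*1) A large minor.* By Lemma 2, $\mathbf G$ has a minor $\Delta$ of order $\rho$ that is a nonzero integer polynomial in the weights. It is homogeneous of degree $\rho$. By (3), each weight entry multiplies a matrix of rank at most one, so $\Delta$ is affine in each entry.

The entries are independent, and each entry $w$ is uniform on an interval of length $2\epsilon$. Hence $\mathbb E|w-c|^{-1/2}\le2/\sqrt\epsilon$ for every real $c$. Choose an entry occurring in $\Delta$ and write $\Delta=w\Delta_1+\Delta_0$, where $\Delta_1$ and $\Delta_0$ do not involve $w$. Integrating over $w$ gives

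$$\mathbb E|\Delta|^{-1/2}\le\frac2{\sqrt\epsilon}\,\mathbb E|\Delta_1|^{-1/2}.$$

The polynomial $\Delta_1$ has the same properties as $\Delta$, with degree $\rho-1$. After $\rho$ steps we reach a nonzero integer, so $\mathbb E|\Delta|^{-1/2}\le(2/\sqrt\epsilon)^\rho$. With $\theta=\delta/(2K)$, Markov's inequality shows that

$$|\Delta|\ge(\epsilon\theta^2/4)^\rho\tag{19}$$

except with probability at most $\theta^\rho$.

*2) All adversaries at once.* The matrix $\mathbf G$ depends on the adversary only through $\mathcal F$, and so does its generic rank $\rho$. The columns of $\mathbf I-\mathbf A$ indexed by a proper subset of $\mathcal N$ are independent. Thus $\mathbf G$ has rank $L|\mathcal F|$ at the undithered weights, and Lemma 2 gives $\rho\ge L|\mathcal F|$. Fix one minor for each $\mathcal F$. The probability that (19) fails for some $\mathcal F$ is at most

$$\sum_{\mathcal F\ne\emptyset}\theta^{|\mathcal F|}\le(1+\theta)^K-1\le\delta.$$

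*3) From the minor to the MSE.* Suppose (19) holds. Let $s_1,\dots,s_\rho$ be the nonzero singular values of $\mathbf G$, and put $\tau_i=s_i^2/(4M_0)^2\in(0,1]$. Since $\prod_is_i\ge|\Delta|$,

$$\sum_{i=1}^\rho\Big(1+\ln\frac1{\tau_i}\Big)\le\rho\,\Gamma.$$

By (14) and (17),

$$\operatorname{Cov}(\mathbf h|V)\succeq\mathbf G\big(\mathbf G^{\mathrm T}\mathbf G+(4M_0/\sigma)^2\mathbf I\big)^{-1}\mathbf G^{\mathrm T}.\tag{20}$$

Taking traces gives $E\ge\rho-\sum_i(1+\sigma^2\tau_i)^{-1}$. For $0<\tau\le1$,

$$\ln(1+\sigma^2)\le\ln\frac{1+\sigma^2\tau}{\tau}\le(1+\sigma^2\tau)\Big(1+\ln\frac1\tau\Big).$$

Therefore $\sum_i(1+\sigma^2\tau_i)^{-1}\le\rho\Gamma/\ln(1+\sigma^2)$, which proves (18). ■

*Remark 2:* The choice $\sigma^2=e^{\Gamma/\eta}$ gives $E\ge(1-\eta)\rho_r$. For fixed $\eta$, this power is polynomial in $K$, $M_0$, $1/\epsilon$, and $1/\delta$, although numerically large. By (7), the iterative ending suppresses it in a number of iterations logarithmic in $\sigma$. The tree ending removes it exactly.

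**Corollary 1:** Assume independent standard Gaussian inputs.

(i) For every integer $r\ge L$, the supremum of $E$ over linear sum-preserving protocols with budget $r$ equals $\rho_r$. For almost every dither, Algorithm 1 approaches it against all adversaries as $\sigma\to\infty$.

(ii) Suppose every transmission is charged and each agent may send $R\ge3L$ numbers. No linear protocol computing the exact average has $E>\rho_R$. For almost every dither, Algorithm 1 with the tree ending and $r=R-2L$ computes the exact average and satisfies

$$\liminf_{\sigma\to\infty}E\ge\rho_{R-2L}\ge(1-2L/R)\rho_R.$$

*Proof:* Choose any $L'\le L$ dividing $r$, and apply Theorems 2 and 3 with $\delta$ arbitrarily small. For the last inequality, $\rho_r$ is a minimum of affine functions of $r$, hence concave, and $\rho_0=0$. ■

On many graphs, a small budget already gives each individual agent the most privacy that any sum-preserving protocol allows.

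**Corollary 2:** Under the assumptions of Theorem 3, suppose each far agent has at most $d$ neighbors outside $\mathcal F$, and $r\ge(1+d)L$. For almost every dither and every $l\in\mathcal H$,

$$\lim_{\sigma\to\infty}E_l=L(1-1/n_l).$$

For one HBC agent on a graph without four-cycles, $r=2L$ suffices, whatever the degrees.

*Proof:* Given a packing of $\mathcal H$, add the uncovered honest agents, if any, as a member. Then split all members along the clusters. This does not reduce $|\mathcal P|$ or change the cut agents.

Consider a cluster divided into $p\ge2$ members and containing $e$ cut agents. Each member has an outgoing edge with a far endpoint, and that endpoint is cut. Charge the member to its own endpoint if that is far, and to the other endpoint otherwise. A cut agent receives at most $1+d$ charges, so $Lp-re\le0$. An undivided cluster contributes $L$. Thus $\Lambda_r(\mathcal H)$ is $L$ times the number of clusters.

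By Lemma 2, the left kernel of $\mathbf G_{\mathcal H}$ then consists exactly of the vectors constant on clusters. The right side of (20) tends to the orthogonal projector onto the range of $\mathbf G$, whose $l$th diagonal block is $(1-1/n_l)\mathbf I_L$. Theorem 2(iii) gives the matching upper bound. Without four-cycles, a far agent and the HBC agent have at most one common neighbor, so $d\le1$. ■

### D. Finite Precision and Repeated Use

A real number can encode arbitrarily many others, so nonlinear protocols must be compared in bits. Use the iterative ending, and round every broadcast and output to the grid $2^{-t}\mathbb Z$. Each agent also uses its own rounded broadcast in (2). Below, $O(1)$ denotes a quantity bounded as $t\to\infty$ with all other parameters fixed.

**Theorem 4:** Assume (5) and independent standard Gaussian inputs. For almost every dither, the rounded algorithm has $D\le K^2L4^{-t}$, and each agent's local messages have entropy at most $rt+O(1)$. For every adversary and target,

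$$I(\mathbf h_{\mathcal T};V)=\Lambda_r(\mathcal T)\,t+O(1).$$

Every family of protocols with $D=O(4^{-t})$ and local-message entropy at most $rt+O(1)$ per agent leaks at least $\Lambda_r(\mathcal T)t-O(1)$ bits.

*Proof:* The sum is preserved until the outputs are rounded, which bounds $D$. We next use an estimate of Rényi type [18]. Let $\mathbf Y$ be Gaussian with covariance of rank $j$, and let $\mathbf Y_t$ be grid-valued with $\|\mathbf Y_t-\mathbf Y\|\le c2^{-t}$. Then

$$H(\mathbf Y_t)=jt+O(1),\tag{21}$$

uniformly in the mean of $\mathbf Y$. To see this, write $\mathbf Y$ as an injective affine image of a standard Gaussian $\mathbf a\in\mathbb R^j$. Each of $\mathbf Y_t$ and $\lfloor2^t\mathbf a\rfloor$ determines the other up to a bounded number of possibilities, and the latter has entropy $jt+O(1)$.

Rounding errors pass through finitely many linear steps. Every rounded message is therefore within $c2^{-t}$ of its unrounded counterpart, for a deterministic $c$. Equation (21) gives the bound on message entropy.

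Let $\xi$ collect the inputs and randomness of $\mathcal C$. Let $\mathbf Y_t$ be the rest of the rounded view, and $\mathbf Y$ its unrounded counterpart. By (21),

$$I(\mathbf h_{\mathcal T};V)=H(\mathbf Y_t|\xi)-H(\mathbf Y_t|\xi,\mathbf h_{\mathcal T})=(j_1-j_2)t+O(1),$$

where $j_1$ and $j_2$ are the ranks of $\operatorname{Cov}(\mathbf Y|\xi)$ and $\operatorname{Cov}(\mathbf Y|\xi,\mathbf h_{\mathcal T})$.

By the dimension formula for a sum of subspaces, $j_1-j_2$ is the dimension of the space of forms $\mathbf p^{\mathrm T}\mathbf h_{\mathcal T}$ that are linear functions of $(\xi,\mathbf Y)$. Such a form is a function of $V^+$, so $\mathbf p^{\mathrm T}\mathbf G_{\mathcal T}=\mathbf 0$ by (13). Lemma 2 gives $j_1-j_2\le\Lambda_r(\mathcal T)$. All the lower bounds follow from Theorem 2(ii). ■

We now return to unrounded messages, drop the Gaussian prior, and follow the learning process over time. Let $\boldsymbol\Pi=\mathbf G\mathbf G^\dagger$. Define an *ideal run* of Algorithm 1 by feeding the filter $\mathbf w_n+(\mathbf I-\boldsymbol\Pi)\mathbf g_n$ in place of $\mathbf w_n+\mathbf g_n$. For almost every dither, honest data enter this run through only $\Lambda_r(\mathcal H)$ linear forms of the increments per time step. Under the conditions of Corollary 2, these forms are the cluster sums.

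**Theorem 5:** Fix arbitrary data and initial estimates. Let $P$ and $P^\circ$ be the laws of $(V_0^+,\dots,V_{N-1}^+)$ in the actual and ideal runs. Their relative entropy, in nats, satisfies

$$\operatorname{KL}(P\|P^\circ)\le\frac{\|\boldsymbol\Phi\mathbf G^\dagger\|^2}{2\sigma^2}\sum_{n<N}\mathbb E_P\|\mathbf g_n\|^2.$$

With the tree ending and fixed $N$, the right side tends to zero as $\sigma\to\infty$.

*Proof:* Given the data, the earlier views determine $\mathbf w_n$ and $\mathbf g_n$. By (13), the pairs

$$(\mathbf h,\ \sigma\boldsymbol\nu)\quad\text{and}\quad(\mathbf h-\boldsymbol\Pi\mathbf g_n,\ \sigma\boldsymbol\nu-\boldsymbol\Phi\mathbf G^\dagger\mathbf g_n)$$

produce the same $V_n^+$. The two conditional laws of $V_n^+$ are therefore images, under one map, of Gaussians with covariance $\sigma^2\mathbf I$ whose means differ by $\boldsymbol\Phi\mathbf G^\dagger\mathbf g_n$. Their relative entropy is at most $\|\boldsymbol\Phi\mathbf G^\dagger\mathbf g_n\|^2/(2\sigma^2)$. The chain rule proves the bound. With the tree ending, $\mathbf g_n$ does not depend on $\sigma$. ■

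### E. External Eavesdropper

Taking $\mathcal C=\emptyset$ describes an eavesdropper who knows the weights, the schedule, and the outputs. This answers the question in [1, Remark 3] within our model.

If it overhears every agent, Lemma 1 with singleton members gives $E\le D$ for every protocol, linear or not. Privacy can then come only from uncertainty about the sum.

If it misses a single agent of degree $d_f$, then (9) gives $\rho_r=\min\{r,Ld_f\}$. Dithered PPDL approaches this value, whereas (11) limits the convergent fixed-weight algorithms to $L$.

## VI. Numerical Examples

We evaluate the bounds in closed form for $r\ge L$. No simulations are involved.

| Network and adversary | Fixed-weight limit (11) | Optimum $\rho_r$ |
|---|---|---|
| Ring, $K\ge4$, one HBC agent | $L(K-3)$ | $\min\{r(K-3),L(K-2)\}$ |
| Complete bipartite graph with sides of size $s$, and $1\le c<s$ colluders on one side | $L(s-c)$ | $\min\{r(s-c),L(2s-c-1)\}$ |
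| Complete graph minus a perfect matching, even $K\ge4$, one HBC agent | $L$ | $\min\{r,L(K-2)\}$ |

In each case, a packing that leaves some far agent uncut has at most $e(\mathcal P)+1$ members. On the ring, this holds because $u\ge1$ uncut neighborhoods cover at least $u+1$ edges of the honest path. In the other two cases, one uncut agent forces all honest agents other than the cut ones into a single class. The maximum in (9) is therefore attained by $\{\mathcal H\}$ or by the singletons, which gives the last column.

In the third network, the gain over fixed weights grows linearly with the budget until it reaches $K-2$. Take $K=50$, $L=32$, $L'=8$, and $M=40$, which are dimensions used in the simulations of [1]. Each agent then sends $320$ numbers. With $\sigma^2=5$ and $\phi=0.9$, (10) gives $E<35$ for noise-injection PPDL. Additional noise raises this bound only by the error that it adds to the sum. Within the same $320$ numbers, Algorithm 1 with $M_0=32$ and the tree ending computes the exact average and approaches $E=256$ as $\sigma\to\infty$. No linear exact-averaging protocol can exceed $320$.

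## VII. Conclusions

For independent Gaussian inputs and local broadcasts without shared secrets, formula (9) gives the optimal total MSE privacy of linear sum-preserving protocols at every budget $r\ge L$. A small public dither lets PPDL approach this value against all passive adversaries at once, while the learning recursion remains stable under A1 and A2. The same formula gives the leading term of the minimum information leakage of arbitrary finite-precision protocols.

Two questions remain open. When every transmission is charged, our bounds for exact averaging can differ by a factor of up to $1-2L/R$. We also do not know the least noise power needed to reach a given fraction of the optimum.

## References

[1] V. C. Gogineni, A. Moradi, N. K. D. Venkategowda, and S. Werner, "Communication-efficient and privacy-aware distributed learning," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 9, 2023.

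[2] R. Arablouei, S. Werner, Y.-F. Huang, and K. Doğançay, "Distributed least mean-square estimation with partial diffusion," *IEEE Trans. Signal Process.*, vol. 62, no. 2, 2014.

[3] Y. Mo and R. M. Murray, "Privacy preserving average consensus," *IEEE Trans. Autom. Control*, vol. 62, no. 2, 2017.

[4] Y. Wang, "Privacy-preserving average consensus via state decomposition," *IEEE Trans. Autom. Control*, vol. 64, no. 11, 2019.

[5] H. Gao and Y. Wang, "Dynamics based privacy protection for average consensus on directed graphs," arXiv:1812.02255, 2018.

[6] N. Gupta, J. Katz, and N. Chopra, "Information-theoretic privacy in distributed average consensus," arXiv:1809.01794, 2018.

[7] M. Fereydounian, A. Mokhtari, R. Pedarsani, and H. Hassani, "Provably private distributed averaging consensus: An information-theoretic approach," arXiv:2202.09398, 2022.

[8] Q. Li, R. Heusdens, and M. G. Christensen, "Privacy-preserving distributed optimization via subspace perturbation: A general framework," *IEEE Trans. Signal Process.*, vol. 68, 2020.

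[9] M. Franklin and M. Yung, "Secure hypergraphs: Privacy from partial broadcast," in *Proc. ACM Symp. Theory Comput.*, 1995, pp. 36–44.

[10] Y. Zhao and H. Sun, "Secure summation: Capacity region, groupwise key, and feasibility," arXiv:2205.08458, 2022.

[11] R. A. Chou, J. Kliewer, and A. Yener, "Private sum computation: Trade-offs between communication, randomness, and privacy," arXiv:2602.06238, 2026.

[12] X. Zhang, Z. Li, H. Yu, K. Wan, H. Sun, M. Ji, and G. Caire, "Information-theoretic secure aggregation over regular graphs," arXiv:2601.19183, 2026.

[13] I. Csiszár and P. Narayan, "Secrecy capacities for multiple terminals," *IEEE Trans. Inf. Theory*, vol. 50, no. 12, 2004.

[14] A. Frank, T. Király, and M. Kriesell, "On decomposing a hypergraph into $k$ connected sub-hypergraphs," *Discrete Appl. Math.*, vol. 131, no. 2, 2003.

[15] A. H. Sayed, *Adaptation, Learning, and Optimization over Networks*. NOW, 2014.

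[16] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part I: Secret sharing," *IEEE Trans. Inf. Theory*, vol. 39, no. 4, 1993.

[17] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[18] A. Rényi, "On the dimension and entropy of probability distributions," *Acta Math. Acad. Sci. Hungar.*, vol. 10, 1959.
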